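\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\A}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline\xi}
\newcommand{\up}{\overline\xi}

\title[Selection in Submodular Monotone-Follower Games]{One-Factor Submodular Monotone-Follower Games:\\ Selection of a Nash Equilibrium by Lipschitz Approximation}
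\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discounted, finite-fuel, $N$-player monotone-follower games with submodular costs that are convex in each player's own control. Marginal costs are bounded, strictly decreasing in a nondegenerate one-dimensional diffusion, and have dominance regions. Such a game can have a continuum of open-loop Nash equilibria. We prove that the Lipschitz approximation selects exactly one of them: if speeds are bounded by $n$, then every sequence of Nash equilibria converges almost surely, as $n\to\infty$, to the same equilibrium of the singular game. Neither symmetry nor a potential is assumed. The limit is a function of the running maximum of the diffusion, and its boundary is the largest viscosity subsolution of a nonlocal Hamilton--Jacobi equation. In potential games the limit minimizes the potential. A two-player example shows that, in general, the limit is not determined by the best replies of the associated static games.
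\end{abstract}
\maketitle

\section{Introduction}

Suppose that $N$ players observe a one-dimensional diffusion $X$. Player $i$ chooses a nondecreasing adapted process $A^i$ with values in $[0,1]$ and pays
\[
\J^i(A^i,A^{-i}):=\E\bigg[\int_0^\infty e^{-rt}h^i(X_t,A^i_t,A^{-i}_t)\,dt+f^i\int_{[0,\infty)}e^{-rt}\,dA^i_t\bigg].
\]
This is a \emph{monotone-follower game} in the sense of Dianetti and Ferrari \cite{DF}. We take $h^i$ convex in player $i$'s own level. Her marginal cost decreases in her opponents' levels (submodularity) and strictly decreases in $X$. It is positive when $X$ is very low and negative when $X$ is very high (dominance regions). The \emph{$n$-Lipschitz game} is the same game with all speeds bounded by $n$.

For submodular games on a finite horizon, it is shown in \cite{DF} that the equilibria of both games form nonempty lattices, and that the laws of Lipschitz equilibria accumulate at \emph{weak} equilibria of the singular game. The singular game can have a continuum of equilibria, since a coordinated jump may be self-fulfilling at many different times. It is therefore natural to ask whether the approximation converges, and to which equilibrium. For the games described above (see Assumption \ref{H}) we obtain the following answer.
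\begin{enumerate}
\item There is one Nash equilibrium $\A^*$ of the singular game such that \emph{every} sequence of equilibria of the $n$-Lipschitz games converges to $\A^*$ almost surely, at all positive continuity times of $\A^*$. The limit is adapted to $X$, even if the approximating equilibria use additional randomness.
\item The players in $\A^*$ stay at a profile $a$ until $X$ exceeds a threshold $\xi(a)$. The function $\xi$ is the largest viscosity subsolution of a deterministic, nonlocal Hamilton--Jacobi equation.
\item In weighted potential games, $\A^*$ is a global minimizer of the potential, which need not be convex. Without a potential, two games whose associated static games have identical best replies can have different selected equilibria.
\end{enumerate}
Our setting is narrower than the non-Markovian one of \cite{DF}: the noise is a time-homogeneous scalar diffusion and the prices $f^i$ are constant. The number of players and the strength and asymmetry of their interaction are arbitrary.

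\subsection{Background literature}
For the monotone-follower problem we refer to \cite{KS}, and for its Lipschitz approximation to \cite{LZ}. Open-loop games of singular control are studied in \cite{BP,D,DF,S}. In \cite{D,DF} the Lipschitz games are used to obtain equilibria along subsequences.

The idea that frictions and shocks together select an equilibrium is due to Frankel and Pauzner \cite{FP} and Burdzy, Frankel and Pauzner \cite{BFP}. These works are the closest to ours in spirit. They consider a continuum of agents who switch between two actions at random times, and \cite{BFP} obtains the risk-dominant equilibrium of a symmetric $2\times2$ game as frictions vanish. Heterogeneous agents with two actions are treated in \cite{GP}. Without shocks, perfect foresight dynamics select the optimizer of a potential \cite{HS} or of a monotone potential \cite{OTH}, but they can fail to single out an equilibrium in three-player games with complementarities \cite{OTH}. The selection theorems for mean field games in \cite{CD,DJS} also require a potential.

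For static games with complementarities, Frankel, Morris and Pauzner \cite{FMP} proved that vanishing private noise selects a unique equilibrium, with any number of players and actions. Our theorem is a dynamic counterpart, under similar monotonicity and dominance conditions, in which information is common and the shocks do not vanish. The two selections differ in nature. For a given noise structure, the static one depends only on the game played at the current state \cite{BDH}, whereas ours is nonlocal in the state.

\subsection{Our results}
We describe the main steps of the proof.

\smallbreak
\emph{Two boundaries.} We attach to the Lipschitz games a lower threshold $\lo(a)$, below which no equilibrium moves, and an upper threshold $\up(a)$, above which no equilibrium rests. They are half-relaxed limits in the sense of Barles and Perthame \cite{BaP}. The task is to show that they agree, up to semicontinuous envelopes.

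\smallbreak
\emph{Inside a jump.} A jump of the singular game takes a time of order $1/n$ in the Lipschitz game. On this scale the state is frozen, and a small head start is worth $G^j/n$ per unit to player $j$. We identify $G^j$ through a deterministic problem. Irreversibility is essential here: a delayed monotone path lies below the original one, so paths can be compared by sliding them in time.

\smallbreak
\emph{At the start of a jump.} With probability of order $1/n$, the diffusion falls back and interrupts the jump. This costs player $j$ an amount proportional to an averaged marginal cost $\psi^j$. The two effects are of the same order, and their balance is formally
\begin{equation}\label{HJ}
\max\bigg\{\max_{j:\,a^j<1}\big(-\psi^j(\xi(a),a)\big),\ -\sum_{j}\partial_j\xi(a)\,\frac{G^j}{\psi^j(\xi(a),a)}-\kappa(\xi(a))\bigg\}=0 .
\end{equation}
Here $\kappa$ depends only on the diffusion and on $r$, while $G^j$ depends on the point where the jump lands. We derive the required viscosity inequalities from barriers of travelling-wave type, in the spirit of \cite{BSS,E}. A comparison principle, based on doubling of variables \cite{CIL}, then identifies the two boundaries. We neither use nor claim uniqueness of the equilibrium for fixed $n$.

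\subsection{Organization of the paper}
Sections \ref{S2} and \ref{S3} treat the singular and the Lipschitz games. The selection theorem is stated and proved in Section \ref{S4}, and Section \ref{S5} contains applications. The appendix collects facts on the running maximum.

\subsection{Notations}
We set $Q:=[0,1]^N$ and $\one:=(1,\dots,1)$. Inequalities, infima, $\wedge$ and $\vee$ of vectors are taken coordinatewise. The vector $(c,a^{-j})$ is $a$ with its $j$-th coordinate replaced by $c$. We write $M_t:=\max_{s\le t}X_s$ and $H_\ell:=\inf\{t\ge0:X_t\ge\ell\}$. The symbol $o_\PP(1)$ denotes a term that tends to zero in probability.

\section{The Monotone-Follower Game}\label{S2}

\subsection{Definition of the Monotone-Follower Game}
Fix $r>0$, constants $f^i\geq 0$, and Lipschitz functions $\mu:\R\to\R$ and $\sigma:\R\to(0,\infty)$. A \emph{basis} is a filtered probability space satisfying the usual conditions, together with a Brownian motion $W$ for its filtration and bounded $\mathcal F_0$-measurable initial data $X_0\in\R$ and $\A_{0-}\in Q$. The filtration may be larger than that of $W$. The state solves
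\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t .
\]
An \emph{admissible strategy} of player $i$ is an adapted, nondecreasing, c\`adl\`ag process with values in $[A^i_{0-},1]$.

\begin{definition}
An admissible profile $\A=(A^1,\dots,A^N)$ is a Nash equilibrium if each $A^i$ minimizes $\J^i(\cdot,A^{-i})$ among admissible strategies.
\end{definition}

Integrating by parts and dropping a term that depends only on the initial level, we may write
\begin{equation}\label{cost}
\J^i(\A)=\E\int_0^\infty e^{-rt}\big(h^i(X_t,\A_t)+rf^iA^i_t\big)\,dt .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{H}
Each $h^i:\R\times Q\to\R$ is bounded, continuous and differentiable in $a^i$. The marginal cost $\varphi^i:=\partial_{a^i}h^i+rf^i$ is bounded, continuous, and Lipschitz in $a$ uniformly in $x$. Moreover:
\begin{enumerate}
\item $\varphi^i$ is nondecreasing in $a^i$ and nonincreasing in $a^j$ for $j\ne i$;
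\item $\varphi^i$ is strictly decreasing in $x$;
\item $\varphi^i(x,\cdot)>0$ on $Q$ for some $x$, and $\varphi^i(x,\cdot)<0$ on $Q$ for some $x$.
\end{enumerate}
\end{assumption}
We extend $\varphi^i(x,\cdot)$ to $\R^N$ by projecting its argument onto $Q$, and we set $\|\varphi\|:=\max_i\sup|\varphi^i|$.

\subsection{A Family of Nash Equilibria}
Let $U$ be the positive increasing solution of $\frac12\sigma^2U''+\mu U'=rU$, so that $\E_x[e^{-rH_\ell}]=U(x)/U(\ell)$ for $x\le\ell$. Let $S'(x):=\exp(-\int_0^x2\mu/\sigma^2)$ and $\nu(dx):=2U(x)\,dx/(\sigma^2(x)S'(x))$. Both boundaries of $X$ are natural, so $U'/S'$ increases from $0$ to $\infty$ (see \cite[Part I, II.10]{BS}). Consequently $\nu((-\infty,x])=U'(x)/(rS'(x))$. For a bounded function $k$ we put
\begin{equation}\label{avg}
\hat k(m):=\frac{\int_{-\infty}^mk\,d\nu}{\nu((-\infty,m])},\qquad
\kappa(x):=\frac{\sigma^2(x)U'(x)}{2rU(x)},\qquad
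\pi(x,m):=\frac{U(x)U'(m)}{rU(m)^2}.
\end{equation}
For functions of several variables the hat acts on the first one. Note that $\pi(x,x)=2\kappa(x)/\sigma^2(x)$, and that $z(x):=\log\nu((-\infty,x])$ has derivative $1/\kappa$.

The \emph{averaged marginal cost} is $\psi^i:=\hat\varphi^i$. It inherits all the properties of $\varphi^i$ listed in Assumption \ref{H}, and $\varphi^i\le\psi^i$. The next result is a version of the myopia principle of \cite{BF,L}.

\begin{proposition}\label{many}
Fix initial data $(x,a)$. Let $\alpha:[x,\infty)\to[a,\one]$ be nondecreasing and right-continuous. Suppose that each $\alpha(m)$ is an equilibrium of the \emph{static game at level $m$}, that is,
\[
\psi^i(m,\alpha(m))\,(c-\alpha^i(m))\ge0\quad\text{for all }i\text{ and }c\in[a^i,1].
\]
Then $\alpha(M)$ is a Nash equilibrium.
\end{proposition}
\begin{proof}
Let $V$ be admissible for player $i$, and write $V_t-a^i=\int_{a^i}^11_{\{V_t>c\}}dc$. Applying \eqref{A2} at the times $\inf\{t:V_t>c\}$ gives
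\[
\E\int_0^\infty e^{-rt}\varphi^i(X_t,\alpha(M_t))(V_t-a^i)\,dt\ge\E\int_0^\infty e^{-rt}\psi^i(M_t,\alpha(M_t))(V_t-a^i)\,dt .
\]
The right-hand side is minimal at $V=\alpha^i(M)$, where equality holds by \eqref{A1}. The claim follows by convexity.
\end{proof}
Thus, when the static games have a low and a high equilibrium over a range of levels, the players may switch from one to the other at any level in that range. An explicit case is given in Subsection \ref{ex}.

\section{The $n$-Lipschitz Game}\label{S3}

In the \emph{$n$-Lipschitz game} each strategy must satisfy $A^i_0=A^i_{0-}$ and be $n$-Lipschitz in time. An \emph{$n$-equilibrium} is a Nash equilibrium of this game on some basis. It is convenient to allow initial levels in $[0,\infty)^N$. A player who starts at or above $1$ never moves, and costs are evaluated at $\A\wedge\one$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item Every basis carries an $n$-equilibrium.
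\item If $\A$ is an $n$-equilibrium and $\A_0\le b$, then there is an $n$-equilibrium $\mathbf B\ge\A$ with the same $X$ and with $\mathbf B_0=b$.
\item Let $\A$ be an $n$-equilibrium, $\tau$ a stopping time, and $E\in\mathcal F_\tau$ a non-null event on which $\tau$ is finite and $X_\tau$ is bounded. Then $\A_{\tau+\cdot}$ is an $n$-equilibrium under $\PP(\cdot|E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) and (2) we follow \cite{DF,T}. The strategies of a player form a bounded closed convex subset of $L^2(\PP\otimes e^{-rt}dt)$, on which \eqref{cost} is convex and continuous. Moreover, against fixed opponents, $\J^i(V\vee V')+\J^i(V\wedge V')=\J^i(V)+\J^i(V')$. The best replies therefore form a nonempty, weakly compact lattice, which has a greatest element.

Let $V$ be a best reply to $C$. Let $V'$ be the greatest best reply to $C'\ge C$ from an initial level $V_0'\ge V_0$. By Assumption \ref{H}(1),
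\[
\J^i(V\vee V',C')-\J^i(V',C')\le\J^i(V,C)-\J^i(V\wedge V',C)\le0,
\]
so $V\le V'$. Now iterate the greatest best replies, starting from the greatest $n$-Lipschitz profile. The iterates decrease, and in (2) they stay above $\A$. Their limit is an equilibrium by dominated convergence.

For (3), a profitable deviation in the restarted game is profitable conditionally on $\mathcal F_\tau$ on some non-null $\mathcal F_\tau$-measurable subset of $E$. Using it after $\tau$ on that subset would improve on $A^i$.
\end{proof}

Given an $n$-equilibrium, set $T^i:=\inf\{t:A^i_t\ge1\}$ and define the \emph{adjoint process} $Y=(Y^1,\dots,Y^N)$ by
\[
Y^i_t:=\esssup_{\tau\ge t\vee T^i}\E\bigg[\int_t^\tau e^{-r(s-t)}\varphi^i(X_s,\A_s)\,ds\,\bigg|\,\mathcal F_t\bigg],
\]
where the stopping times may be infinite. Restarting the equilibrium shifts $Y$, and replacing $\A$ by $\A\wedge\one$ leaves $Y$ unchanged.

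\begin{lemma}[First order conditions]\label{foc}
The process $Y^i$ has a c\`adl\`ag version with the following properties.
\begin{enumerate}
\item The process $e^{-rt}Y^i_t+\int_0^te^{-rs}\varphi^i(X_s,\A_s)ds$ is a supermartingale, and a martingale up to $T^i$.
\item Almost everywhere, $\dot A^i=n$ on $\{Y^i<0\}$ and $\dot A^i=0$ on $\{Y^i>0\}$.
\item $-\|\varphi\|/n\le Y^i\le\|\varphi\|/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $i$. Let $I_t$ be the integral in (1) and $Z$ its Snell envelope. Then $e^{-rt}Y_t+I_t=\E[Z_T|\mathcal F_t]+Z_t-Z_{t\wedge T}$. This proves (1), and shows that $Y\ge0$ from time $T$ on.

All deviations below are made on $\{T>0\}$. Given a stopping time $\tau\ge T$, follow $A\wedge((1-\eps)\vee A_0)$ until $\tau$, and then move to $1$ at speed $n$. Differentiating the cost at $\eps=0$ gives $\E[(I_\tau-I_T)1_{\{T>0\}}]\le0$. Hence $Z_T=I_T$ on $\{T>0\}$, and $e^{-rt}Y_t=\E[I_T-I_t|\mathcal F_t]$ on $\{t<T\}$.

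Next let $V_t=\int_0^{t\wedge T}u_s\,ds$ with $u$ progressively measurable. If $0\le u\le n-\dot A$, use the deviation $(A+\eps V)\wedge1$. If $-\dot A\le u\le0$, use $A+\eps V$ until $T$ and then move to $1$ at speed $n$. In both cases differentiation gives
\[
0\le\E\int_0^TV_t\,dI_t=\E\int_0^Te^{-rs}Y_su_s\,ds,
\]
which proves (2). By (2), the first time after $t$ at which $Y\ge0$ is at most $t+1/n$. Together with (1), this gives the lower bound in (3). The upper bound is immediate.
\end{proof}

Let $\K_n\subset\R\times[0,\infty)^N\times\R^N$ be the smallest closed set that a.s.\ contains $(X_0,\A_0,Y_0)$ for every $n$-equilibrium. Lemma \ref{basic}(3) and right-continuity have two consequences. First, every $n$-equilibrium satisfies $(X_t,\A_t,Y_t)\in\K_n$ for all $t$, a.s. Second, for every neighborhood of a point of $\K_n$ there is an $n$-equilibrium whose initial triple a.s.\ lies in that neighborhood.

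We shall also use the following fact. For fixed $n$, the exit time $\zeta$ of $(X,\A)$ from a fixed ball around $(x,a)$ satisfies
\begin{equation}\label{exit}
\E\int_0^\zeta e^{-rt}dt\ge c>0
\end{equation}
uniformly over all $n$-equilibria that start close enough to $(x,a)$. Finally, define
\[
\lo_n(a):=\sup\big\{\ell:\ \text{every $n$-equilibrium with $\A_0\le a$ satisfies $\A_t\le a$ for }t\le H_\ell\big\}.
\]
By Lemma \ref{basic}(2), it is enough to test equilibria with $\A_0=a$.

\begin{lemma}\label{est}
\begin{enumerate}
\item If $A^j_0<1$ and $\tau^j:=\inf\{t:Y^j_t\le0\}$, then
\[
\E Y^j_0\le\E\int_0^{\tau^j}e^{-rt}\psi^j(M_t,\A_0)\,dt.
\]
\item If $(x,a,y)\in\K_n$, $a^j<1$ and $y^j\ge0$, then $\psi^j(x,a)\ge0$.
\item If $(x,a,y)\in\K_n$, $\ell\ge x$ and $\lo_n>\ell$ near $a$, then, for all $j$,
\[
y^j\ge\int_x^\ell\psi^j(m,a)\pi(x,m)\,dm-\|\varphi\|/n.
\]
\item Let $\ell_1<\ell_2$, where $\ell_1=-\infty$ or $\ell_1<\lo_n(a)$. Suppose that $y^j>0$ whenever $(x,a,y)\in\K_n$, $\ell_1\le x\le\ell_2$ and $a^j<1$. Then $\lo_n(a)\ge\ell_2$.
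\end{enumerate}
\end{lemma}
\begin{proof}
(1) Player $j$ does not move before $\tau^j$. Hence $\tau^j\le T^j$, and $\varphi^j(X_t,\A_t)\le\varphi^j(X_t,\A_0)$ for $t<\tau^j$. Apply optional stopping and \eqref{A3}.

(2) By (1) and restarting, $Y^j_\tau\le0$ at any stopping time at which $A^j_\tau<1$ and $\psi^j(X_\tau,\A_\tau)\le0$. Suppose that $\psi^j(x,a)<0$. Take a closed ball around $(x,a)$ on which the $j$-th level is below $1$ and $\varphi^j\le\psi^j\le-c'<0$. Stopping at its exit time and using \eqref{exit} gives $y^j\le-cc'<0$.

(3) Take an equilibrium whose initial triple is within $\eps$ of $(x,a,y)$. For small $\eps$ it satisfies $a-\eps\one\le\A\le a+\eps\one$ until $H_\ell$. Apply Lemma \ref{foc}(1),(3) at $H_\ell$, use \eqref{A0}, and let $\eps\to0$.

(4) Let $\A_0=a$ and $\tau:=\inf\{t:\A_t\ne a\}$. On $\{\tau<H_{\ell_2},X_\tau\ge\ell_1\}$, every player who can move has $Y^j_\tau>0$, so nobody moves immediately after $\tau$. On $\{\tau<H_{\ell_2},X_\tau<\ell_1\}$ the same follows by restarting. Both events are therefore null.
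\end{proof}

A \emph{barrier} is a function $B(x,a)=F(v(a)-x)+v_1(a)$, where $v,v_1$ are $C^1$ and $F$ is $C^1$ and piecewise $C^2$. Along an $n$-equilibrium we put
\[
\mathcal D^iB:=\varphi^i+\tfrac12\sigma^2B_{xx}+\mu B_x-rB+\sum_j\dot A^j\partial_{a^j}B .
\]
The process $v(\A)-X$ spends zero time at any given point. Thus $\mathcal D^iB$ is defined almost everywhere and It\^o's formula applies.

\begin{lemma}\label{touch}
Let $(x,a,y)\in\K_n$, and let $B$ be a barrier near $(x,a)$ with $B(x,a)=y^i$. For any neighborhood $O$ of $(x,a)$, each of the following is impossible.
\begin{enumerate}
\item Every $n$-equilibrium satisfies $Y^i\ge B(X,\A)$, and a.e.\ $\mathcal D^iB\ge1$, while $(X,\A)\in O$.
\item We have $a\in Q$ and $a^i<1$, and every $Q$-valued $n$-equilibrium satisfies $Y^i\le B(X,\A)$, and a.e.\ $\mathcal D^iB\le-1$, while $(X,\A)\in O$.
\end{enumerate}
\end{lemma}
\begin{proof}
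Let $\zeta$ be the exit time from a small closed ball in $O$. In either case, Lemma \ref{foc}(1) and It\^o's formula give $\E|Y^i_0-B(X_0,\A_0)|\ge\E\int_0^\zeta e^{-rt}dt$. This contradicts \eqref{exit} as the initial triple approaches $(x,a,y)$.
\end{proof}

\section{Selection of a Nash Equilibrium in the Submodular Monotone-Follower Game}\label{S4}

\subsection{The Selection Theorem}
We first define the gain $G^j$ in \eqref{HJ}. A \emph{path from $a$} is a function $\Gamma:[0,\infty)\to\R^N$ with $\Gamma(0)=a$ whose coordinates are nondecreasing and $1$-Lipschitz. For $b\in\R^N$ put
\[
g^j(x,\Gamma,b;t,c):=\max_{0\le s\le(b^j-c)^+}\int_0^s-\varphi^j\big(x,c+u,\Gamma^{-j}(t+u)\big)\,du .
\]
This is the best gain from a sprint of player $j$ that starts at time $t$ from level $c$ and does not pass $b^j$. It is nondecreasing in $x,\Gamma,b,t$ and nonincreasing in $c$. When $b^j-c$ is bounded, it is Lipschitz in $b$, in $c$, and in $\Gamma$ for the uniform norm.

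\begin{definition}
A path $\Gamma$ from $a$ is \emph{self-sustaining for $(x,b)$} if there is a margin $\lambda>0$ such that
\[
g^j(x,\Gamma,b;t,c)\ge\lambda\quad\text{for all $j,t,c$ with }a^j\le c<\Gamma^j(t).
\]
We let $G^j(x,a,b)$ be the supremum of $g^j(x,\Gamma,b;0,a^j)$ over all such paths.
\end{definition}

The constant path is always self-sustaining, so $0\le G^j\le\|\varphi\|(b^j-a^j)^+$. The function $G^j$ is nondecreasing in $x$ and $b$. It is also lower semicontinuous, because the margin survives small changes of $(x,b)$ and small translations of $\Gamma$.

A \emph{boundary} is an upper semicontinuous function $\xi:Q\to\R\cup\{+\infty\}$ that is infinite exactly at $\one$. We put
\begin{align*}
R_\xi(x,a)&:=\inf\{b\in Q:\ b\ge a,\ \xi(b)\ge x\},\\
R^\circ_\xi(a)&:=\inf\{b\in Q:\ b\ge a,\ b\ne a,\ \xi(b)\ge\xi(a)\},\qquad a\neq\one.
\end{align*}

\begin{definition}\label{sub}
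A boundary $\xi$ is a \emph{subsolution} of \eqref{HJ} if the following hold for every $a\ne\one$, with $x:=\xi(a)$ and $G^j:=G^j(x,a,R^\circ_\xi(a))$.
\begin{enumerate}
\item $\psi^j(x,a)\ge0$ for every $j$ with $a^j<1$.
\item If $p\in(0,\infty)^N$ and $\xi(b)\le x-p\cdot(b-a)+o(|b-a|)$ as $b\to a$ in $Q$, then
\[
\sum_{j:\,G^j>0}\frac{p_j\,G^j}{\psi^j(x,a)}\le\kappa(x),
\]
where a term with zero denominator equals $+\infty$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Under Assumption \ref{H} the following statements hold.
\begin{enumerate}
\item There is a largest subsolution $\xi$. The infimum defining $R_\xi(x,a)$ is attained, and $R_\xi(\cdot,a)$ is nondecreasing and left-continuous.
\item On any basis with deterministic initial data $(x,a)\in\R\times Q$, the profile
\[
\A^*_t:=\lim_{m\downarrow M_t}R_\xi(m,a)
\]
is a Nash equilibrium of the monotone-follower game.
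\item For each $n$, let $\A^n$ be any Nash equilibrium of the $n$-Lipschitz game on this basis. Then, almost surely, $\A^n_t\to\A^*_t$ for every $t>0$ at which $\A^*$ is continuous. Moreover, $\J^i(\A^n)\to\J^i(\A^*)$ for every $i$.
\end{enumerate}
\end{theorem}

\subsection{Two Boundaries and a Preliminary Lemma}
For $a\in[0,\infty)^N$ define
\[
\lo(a):=\liminf_{n\to\infty,\ a'\to a}\lo_n(a'),\qquad
\underline R(x,a):=\inf\{b\ge a:\ \lo(b)>x\}.
\]
The function $\lo$ is lower semicontinuous and equals $+\infty$ on $(1,\infty)^N$. Let $\mathcal R$ be the closed set of all limits of sequences $(x_k,a_k)\in\R\times Q$ such that $(x_k,a_k,y_k)\in\K_{n_k}$ for some $y_k\ge0$ and $n_k\to\infty$. For $a\in Q$ put
\[
\up(a):=\sup\{x:(x,a)\in\mathcal R\},\qquad\overline R:=R_{\up}.
\]

\begin{lemma}\label{prel}
\begin{enumerate}
\item There is $x_-\in\R$ such that $\lo_n\ge x_-$ everywhere for all large $n$.
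\item If $\lo_n(a)>x$ for all large $n$, then $\up(a\wedge\one)\ge x$.
\item The function $\up$ is a boundary and satisfies Definition \ref{sub}(1).
\item Given $(x,a)\in\R\times Q$ and $\eps>0$, there is $\delta>0$ such that, for all large $n$, every $Q$-valued $n$-equilibrium with $\A_0\ge a-\delta\one$ a.s.\ satisfies
\[
\A_t\ge\overline R(x,a)-\eps\one\quad\text{whenever}\quad\int_0^t1_{\{|X_s-x|\le\delta\}}ds>N/n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose $x_-$ such that $\varphi^j(x_-+1,\cdot)\ge c>0$ for all $j$. Let $(x,a,y)\in\K_n$ with $x\le x_-$. Lemma \ref{foc}, applied at $H_{x_-+1}$, gives
\[
y^j\ge\frac cr\Big(1-\frac{U(x_-)}{U(x_-+1)}\Big)-\frac{\|\varphi\|}n .
\]
This is positive for large $n$, and Lemma \ref{est}(4) applies.

(2) An $n$-equilibrium started at $(x,a)$ rests for a positive time. Hence $Y_0\ge0$, and $(x,a\wedge\one)\in\mathcal R$.

(3) By (1) and (2), $\up\ge x_-$ and $\up(\one)=\infty$. By Lemma \ref{est}(2), we have $\psi^j(x,a)\ge0$ whenever $(x,a)\in\mathcal R$ and $a^j<1$. In particular, $\up$ is bounded on $Q\setminus\{\one\}$. Since $\mathcal R$ is closed, the supremum is attained there and $\up$ is upper semicontinuous.

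(4) We claim that, for small $\delta$ and large $n$, no point $(x',a',y)\in\K_n$ has $a'\in Q$ and
\[
|x'-x|\le\delta,\qquad a'\ge a-\delta\one,\qquad a'\not\ge\overline R(x,a)-\eps\one,\qquad y\ge0 .
\]
Otherwise a limit point $b\ge a$ would satisfy $\up(b)\ge x$ and $b\not\ge\overline R(x,a)$, which is absurd. Thus some player moves at speed $n$ at almost every time at which $|X-x|\le\delta$ and $\A\not\ge\overline R(x,a)-\eps\one$. These times have total length at most $N/n$.
\end{proof}

\subsection{The Adjoint Process inside a Jump}

\begin{proposition}\label{fast}
Let $(x_n,a_n,y_n)\in\K_n$ and $(x_n,a_n)\to(x,a)$, along a sequence $n\to\infty$.
\begin{enumerate}
\item For all $j$ and all $x'>x$, we have $\liminf ny^j_n\ge-G^j(x',a,\underline R(x,a))$.
\item If $a_n\in Q$ and $G^j(x,a,\overline R(x,a))>0$, then $\limsup ny^j_n\le-G^j(x,a,\overline R(x,a))$.
\end{enumerate}
\end{proposition}
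\begin{proof}
Choose $n$-equilibria whose initial triples lie within $n^{-2}$ of $(x_n,a_n,y_n)$. For Claim 2 we take them $Q$-valued. Put
\[
\alpha_t:=\A_{t/n},\qquad\eta_t:=ne^{-rt/n}Y_{t/n},\qquad\tilde\varphi^j_t:=e^{-rt/n}\varphi^j(X_{t/n},\alpha_t).
\]
Then $\eta^j+\int_0^\cdot\tilde\varphi^j_udu$ is a supermartingale, and a martingale until $\alpha^j$ reaches $1$. We have $\dot\alpha^j=1$ on $\{\eta^j<0\}$ and $\dot\alpha^j=0$ on $\{\eta^j>0\}$. Finally, $\E\int_0^t|\tilde\varphi^j_u-\varphi^j(x,\alpha_u)|du\to0$ for each $t$. Constants $C$ below depend only on $\varphi$ and $N$.

\bigbreak\noindent
\emph{Proof of Claim 1.} Put $b:=\underline R(x,a)$ and $\Gamma^j(t):=\inf\{c:\PP(\alpha^j_t>c)\to0\}$. Then $\Gamma$ is a path from $a$, and $\alpha\le\Gamma+o_\PP(1)$ uniformly on bounded time intervals.

If $b'\ge a$ and $\lo(b')>\ell>x$, then $\A\le b'+\eps\one$ until $H_\ell$, for small $\eps$ and large $n$. Since $\PP(H_\ell\le t/n)\to0$, we get $\Gamma\le b'$. Hence $\Gamma\le b$.

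Put $\Delta:=\min_{j,\,a'\in Q}(\varphi^j(x,a')-\varphi^j(x',a'))>0$ and $\Gamma_\eps:=(\Gamma-3\eps\one)\vee a$. We show that $\Gamma_\eps$ is self-sustaining for $(x',b)$ when $\eps$ is small. Let $a^j\le c<\Gamma^j_\eps(t)$, and define
\[
\tau:=\inf\{s:\alpha^j_s\ge c+2\eps,\ \eta^j_s\le0\},\qquad
\tau':=\inf\{s\ge\tau+\eps:\eta^j_s\ge0\}.
\]
Player $j$ does not pass $c+2\eps$ before $\tau$. Thus $E:=\{\tau\le t\}$ contains $\{\alpha^j_t>c+3\eps\}$, and $\PP(E)$ is bounded away from zero along a subsequence.

On $E$ we have $\eps\le\tau'-\tau\le1+\eps$. For $0\le u\le\tau'-\tau$ we also have
\[
\alpha^j_{\tau+u}\ge c+\eps+u,\qquad\alpha^{-j}_{\tau+u}\le\Gamma^{-j}_\eps(t+u)+3\eps+o_\PP(1).
\]
The first inequality and $\Gamma\le b$ show that $\tau'-\tau\le b^j-c$ on $E$, outside an event of vanishing probability. Since $\eta^j_\tau\le0\le\eta^j_{\tau'}$, optional stopping gives
\begin{align*}
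0&\ge\E\bigg[1_E\int_0^{\tau'-\tau}\Big(\varphi^j\big(x',c+u,\Gamma^{-j}_\eps(t+u)\big)+\Delta-C\eps\Big)du\bigg]-o(1)\\
&\ge\PP(E)\big(\eps\Delta/2-g^j(x',\Gamma_\eps,b;t,c)\big)-o(1),
\end{align*}
provided that $C\eps\le\Delta/2$. So $\Gamma_\eps$ is self-sustaining, with margin $\eps\Delta/2$.

Now let $\tau_0$ be the first time at which $\eta^j\ge0$. Until then $\alpha^j_u=\alpha^j_0+u$, so $\tau_0\le1$ and $\tau_0\le b^j-a^j+o_\PP(1)$. Therefore
\[
\E\eta^j_0\ge\E\int_0^{\tau_0}\tilde\varphi^j_u\,du\ge-g^j(x',\Gamma_\eps,b;0,a^j)-C\eps-o(1)\ge-G^j(x',a,b)-C\eps-o(1).
\]
Claim 1 follows by letting $n\to\infty$ and then $\eps\to0$.

\bigbreak\noindent
\emph{Proof of Claim 2.} Put $b:=\overline R(x,a)$, $t_0:=N+1$ and $\underline\Gamma^j(t):=\sup\{c:\PP(\alpha^j_t<c)\to0\}$. Then $\underline\Gamma$ is a path from $a$, and $\alpha\ge\underline\Gamma-o_\PP(1)$ uniformly on bounded intervals. Lemma \ref{prel}(4) and the standard fourth moment bound for $X$ give, for every $\eps>0$,
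\begin{equation}\label{pass}
\PP(\alpha_{t_0}\not\ge b-\eps\one)=O(n^{-2}).
\end{equation}
In particular, $\underline\Gamma(t_0)\ge b$.

We first show that, for every player $j$, every $t\geq 0$ and every $\eps>0$,
\begin{equation}\label{sprint}
\E\big[(\eta^j_t+g_t)^+1_{\{g_t>0\}}\big]\to0,\qquad\text{where }g_t:=g^j(x,\underline\Gamma,b-2\eps\one;t,\alpha^j_t).
\end{equation}
On $\{g_t>0\}$, let $s>0$ be the smallest optimal sprint length. Optimality gives $\varphi^j(x,\alpha^j_t+s,\underline\Gamma^{-j}(t+u))\le0$ for $u=s$, and monotonicity extends this to all $u\ge s$. Set
\[
\tau:=\inf\{t'\ge t+s:\eta^j_{t'}\le0\}\wedge(t+t_0).
\]
For $t+u\le\tau$ we have $\alpha^j_{t+u}\le\alpha^j_t+u\wedge s\le b^j-2\eps$. The martingale property thus applies, and $\eta^j_t=\E[\int_t^\tau\tilde\varphi^j_udu+\eta^j_\tau\,|\,\mathcal F_{t/n}]$ on $\{g_t>0\}$. The integral is at most $-g_t$, up to an error that vanishes in $L^1$. If $\eta^j_\tau>0$, then $\tau=t+t_0$ and $\alpha^j_{t_0}\le b^j-2\eps$. By \eqref{pass} and the bound $\eta^j\le n\|\varphi\|/r$, this event contributes $O(1/n)$. This proves \eqref{sprint}.

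Let $\Gamma$ be a path from $a$ that is self-sustaining for $(x,b)$ with margin $\lambda$. We show that $\underline\Gamma\ge\Gamma$ by sliding the delayed paths $\Gamma_{[d]}(t):=\Gamma((t-d)^+)$. Since $\Gamma\le b$, we have $\underline\Gamma\ge\Gamma_{[t_0]}$. Suppose that $\underline\Gamma\ge\Gamma_{[d+\eps]}$ for some $d\ge0$. Then $\underline\Gamma\ge\Gamma_{[d]}-\eps\one$. On the event $E_t:=\{\alpha^j_t\vee a^j<\Gamma^j_{[d]}(t)\}$ it follows that $t>d$ and
\[
g_t\ge g^j(x,\Gamma,b;t-d,\alpha^j_t\vee a^j)-C\eps\ge\lambda/2,
\]
if $C\eps\le\lambda/2$. Hence $\PP(E_t\cap\{\eta^j_t\ge0\})\to0$ by \eqref{sprint}.

The process $(\Gamma^j_{[d]}(t)-\alpha^j_t-|\alpha^j_0-a^j|)^+$ starts at zero. It grows at rate at most one, and only on $E_t\cap\{\eta^j_t\ge0\}$. Its expectation therefore tends to zero, which gives $\underline\Gamma\ge\Gamma_{[d]}$. Taking $\eps$ so that $t_0/\eps$ is an integer, we reach $d=0$ in finitely many steps.

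Finally, let $j$ be as in Claim 2 and suppose that $g^j(x,\Gamma,b;0,a^j)>0$. For small $\eps$, \eqref{sprint} at $t=0$ gives $\limsup ny^j_n\le-g^j(x,\Gamma,b;0,a^j)+C\eps$. Let $\eps\to0$ and take the supremum over $\Gamma$.
\end{proof}

\subsection{The Viscosity Inequalities}

\begin{proposition}\label{lower}
Let $a_*\in(0,\infty)^N$, $x_*:=\lo(a_*)<\infty$ and $I:=\{j:a_*^j\le1\}$. Suppose that $\psi^j(x_*,a_*)>0$ for all $j\in I$, and that $\lo(a)\ge x_*-p\cdot(a-a_*)+o(|a-a_*|)$ for some $p\in\R^N$. Then, for every $x'>x_*$,
\[
\sum_{j\in I}\frac{p_j^+\,G^j(x',a_*,\underline R(x_*,a_*))}{\psi^j(x_*,a_*)}\ge\kappa(x_*).
\]
\end{proposition}
\begin{proof}
Suppose that the inequality fails, and write $G^j$ for the gains in it. Since $\pi(x,x)=2\kappa(x)/\sigma^2(x)$, we can choose positive numbers $\eps$ and $k_j,\theta_j,q_j$, $j\in I$, with
\[
k_j<\pi(x_*,x_*)\psi^j(x_*,a_*),\quad k_j\theta_j>G^j,\quad q_j>\frac{2p_j^+}{\sigma^2(x_*)},\quad c:=\eps+\sum_{j\in I}q_j\theta_j<1 .
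\]
There is a $C^1$ function $v$ with $v(a_*)=x_*$, $\nabla v(a_*)=-p$ and $\lo(a)\ge v(a)+|a-a_*|^2$ near $a_*$. Put
\[
w:=v(a)-x,\qquad D:=\{(x,a):|a-a_*|\le\rho,\ |w|\le\rho\}.
\]
We choose first a large constant $\Lambda$, then a small $\rho$, and then take any sufficiently large $n$. For small $\rho$, players outside $I$ do not move in $D$, and $\partial_jv\ge-q_j\sigma^2/2$ on $D$ for $j\in I$.

\bigbreak\noindent
\emph{(Step 1) Bounds on the adjoint process.}
For $j\in I$ and $(x,a,y)\in\K_n$ with $(x,a)\in D$, we have
\begin{equation}\label{L}
ny^j>-k_j\theta_j,\qquad y^j\ge k_j(w+|a-a_*|^2)^+-o(1),
\end{equation}
where $o(1)$ is uniform as $n\to\infty$. The first bound holds for small $\rho$ and large $n$ by Proposition \ref{fast}(1) at $(x_*,a_*)$. For the second, compactness gives $\lo_n(a)\ge v(a)+|a-a_*|^2-o(1)$ uniformly on $\{|a-a_*|\le2\rho\}$. We then apply Lemma \ref{est}(3), together with Lemma \ref{foc}(3).

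\bigbreak\noindent
\emph{(Step 2) The barriers.}
Let $F=0$ on $(-\infty,0]$, and let $F$ solve
\[
F'=\eps+\Lambda F+\sum_{j\in I}q_j\,\big((nF)\wedge\theta_j\big)\quad\text{on }[0,\infty).
\]
For $0\le u\le2\rho$ we have $\eps u\le F(u)\le\chi u$, where $\chi:=ce^{2\Lambda\rho}<1$ for small $\rho$. Put $s_0:=\frac12\min\{\rho^2,(1-\chi)\rho\}$ and
\[
B^j_s(x,a):=k_j\big(F(w+s)-\theta_j/n\big),\qquad|s|\le s_0 .
\]
We claim that $y^j>B^j_s(x,a)$ for all $|s|\le s_0$, all $j\in I$, and all points of $\K_n$ over $D$.

If $w+s\le0$, and in particular if $w=-\rho$, this is the first bound in \eqref{L}. If $w+s>0$, then $B^j_s\le k_j\chi(w+s)$. The second bound then gives $y^j-B^j_s\ge k_js_0-o(1)$ in each of the cases $s=-s_0$, $|a-a_*|=\rho$ and $w=\rho$.

If the claim fails, let $s$ be the least parameter at which it does. By compactness, $y^j\ge B^j_s$ on $\K_n$ over $D$ for all $j\in I$. Moreover, equality holds for some $i\in I$ at an interior point of $D$ with $w+s>0$. Near this point, player $j$ moves only if $Y^j\le0$, and hence only if $nF\le\theta_j$. Since
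\[
F''=F'\Big(\Lambda+n\sum_{j\in I}q_j1_{\{nF<\theta_j\}}\Big),
\]
the terms of order $n$ in $\mathcal D^iB^i_s$ have a nonnegative sum, almost everywhere. Thus
\[
\mathcal D^iB^i_s\ge k_i\Big[\big(\tfrac12\sigma^2\Lambda-\mu\big)F'-rF\Big]-\|\varphi\| .
\]
As $F'\ge\eps$ and $F\le1$, this is at least $1$ for a choice of $\Lambda$ that does not depend on $\rho$ or $n$. This contradicts Lemma \ref{touch}(1) and proves the claim.

\bigbreak\noindent
\emph{(Step 3) Conclusion.}
Take $s=s_0$. For large $n$ we get $y^j>0$, $j\in I$, at all points of $\K_n$ over $D$ with $w\ge-s_0/2$. Also $\lo_n(a)>v(a)-\rho$ for $|a-a_*|\le\rho$. Lemma \ref{est}(4) gives $\lo_n(a)\ge v(a)+s_0/2$ for these $a$. Hence $\lo(a_*)>x_*$, a contradiction.
\end{proof}

\begin{proposition}\label{upper}
The boundary $\up$ is a subsolution.
\end{proposition}
\begin{proof}
By Lemma \ref{prel}(3), only Definition \ref{sub}(2) remains. Suppose that it fails at $a_*$ for some $p\in(0,\infty)^N$. Put $x_*:=\up(a_*)$, $b_*:=R^\circ_{\up}(a_*)$, $G^j:=G^j(x_*,a_*,b_*)$ and $I:=\{j:G^j>0\}$. Note that $a_*^j<1$ for $j\in I$. Choose positive numbers $\eps$ and $k_j,\theta_j,q_j$, $j\in I$, with
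\[
k_j>\pi(x_*,x_*)\psi^j(x_*,a_*),\quad k_j(\theta_j+\eps)<G^j,\quad q_j<\frac{2p_j}{\sigma^2(x_*)},\quad c:=\sum_{j\in I}q_j\theta_j>1 .
\]
Take a $C^1$ function $v_0$ with $v_0(a_*)=x_*$ and $\nabla v_0(a_*)=-p$, together with a ball $O$ around $a_*$ in $Q$ on which $\up\le v_0$ and $v_0$ decreases in each variable. Put
\[
v:=v_0+|\cdot-a_*|^2,\qquad w_0:=v_0(a)-x,\qquad w:=v(a)-x,
\]
and $D:=\{(x,a)\in\R\times Q:|a-a_*|\le\rho,\ |w|\le\rho\}$. Again we choose $\Lambda$, then $\rho$, then $n$. For small $\rho$, on $D$ we have $\partial_jv<0$ for all $j$, and $\partial_jv\le-q_j\sigma^2/2$ and $a^j<1$ for $j\in I$.

\bigbreak\noindent
\emph{(Step 1) Bounds on the adjoint process.}
If $a\in O$ and $w_0<0$, then every $b\ge a$ with $\up(b)\ge x$ lies outside $O$. By upper semicontinuity, $\liminf\overline R(x,a)\ge b_*$ as $(x,a)\to(x_*,a_*)$ with $w_0<0$. The gain is lower semicontinuous and nondecreasing in $b$. Hence, for small $\rho$,
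\begin{equation}\label{land}
G^j(x,a,\overline R(x,a))>k_j(\theta_j+\eps)\quad\text{on }D\cap\{w_0<0\},\quad j\in I .
\end{equation}
We deduce that, for each fixed $s>0$ and large $n$, all points of $\K_n$ over $D$ satisfy, for $j\in I$,
\begin{equation}\label{Ub}
ny^j<-k_j(\theta_j+\eps)\ \text{ if }w_0\le-s,\qquad y^j\le k_jw_0^++o(1),
\end{equation}
with a uniform $o(1)$. The first bound follows from \eqref{land}, Proposition \ref{fast}(2) and compactness.

For the second, consider $Q$-valued $n$-equilibria whose initial data converge uniformly to some $(x,a)\in D$. Let $\ell$ be slightly larger than $x\vee v_0(a)$. By \eqref{land} and monotonicity, $\overline R^j(\ell,a)>a^j$. By Lemma \ref{prel}(4), the probability that $\tau^j>H_\ell+(N+1)/n$ tends to zero. Lemma \ref{est}(1) and \eqref{A1} then give, for small $\rho$,
\[
\limsup_n\E Y^j_0\le\int_x^\ell\psi^j(m,a)^+\pi(x,m)\,dm\le k_j(\ell-x).
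\]
Let $\ell\downarrow x\vee v_0(a)$. Uniformity follows from the compactness of $D$.

\bigbreak\noindent
\emph{(Step 2) The barriers.}
Let $\theta_-$ and $\theta_+$ be the least and the greatest of the $\theta_j$. For large $n$, the equation
\[
F'=\sum_{j\in I}q_j\,\big((nF)\wedge\theta_j\big)-\Lambda F,\qquad F(0)=\theta_+/n,
\]
has a positive increasing solution on $\R$. For $u\ge0$ it satisfies $F'(u)=(c-\Lambda\theta_+/n)e^{-\Lambda u}$. Fix $\chi\in(1,c)$ and put $c_1:=\min\{1,\frac12\theta_-\sum_jq_j\}$. For small $\rho$ and large $n$ we have, on $(-\infty,2\rho]$,
\begin{equation}\label{F}
\chi u^+\le F(u)\le1,\qquad F'\le c,\qquad F'\ge c_1\ \text{ wherever }nF\ge\theta_- .
\end{equation}
Put $v_1(a):=\Lambda\sum_{l=1}^N(a^l-a_*^l+\rho)$, which takes values in $[0,\eps]$ on $D$ for small $\rho$. Put $s_0:=\frac12\min\{\rho^2,(1-1/\chi)\rho\}$ and
\[
B^j_s(x,a):=k_j\Big(F(w+s)-\frac{\theta_j+v_1(a)}n\Big),\qquad|s|\le s_0 .
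\]
We claim that $y^j<B^j_s(x,a)$ for all $|s|\le s_0$, all $j\in I$, and all points of $\K_n$ over $D$.

If $w_0\le-s_0/2$, and in particular if $w=-\rho$, this follows from the first bound in \eqref{Ub}. Suppose that $w_0>-s_0/2$. If $s=s_0$ or $|a-a_*|=\rho$, then $w+s\ge w_0^++s_0/2$, and the second bound applies. It also applies if $w=\rho$, because $\chi(\rho-s_0)>\rho\ge w_0^+$.

If the claim fails, let $s$ be the greatest parameter at which it does. Then $y^j\le B^j_s$ on $\K_n$ over $D$ for all $j\in I$, with equality for some $i\in I$ at a point interior to $D$ relative to $\R\times Q$. Near this point, each player $j\in I$ moves at speed $n$ whenever $nF<\theta_j$. Since
\[
F''=F'\Big(n\sum_{j\in I}q_j1_{\{nF<\theta_j\}}-\Lambda\Big),
\]
the terms of order $n$ in $\mathcal D^iB^i_s$ have a nonpositive sum. The term $v_1$ contributes $-k_i\Lambda\sum_l\dot A^l/n$. With a constant $C$ independent of $\Lambda$, \eqref{F} yields
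\[
\mathcal D^iB^i_s\le C-k_i\Lambda\big(\tfrac12\sigma^2F'+1_{\{nF<\theta_-\}}\big)\le C-k_i\Lambda\min\{\tfrac12\sigma^2c_1,1\}.
\]
For large $\Lambda$ this contradicts Lemma \ref{touch}(2), and the claim follows.

\bigbreak\noindent
\emph{(Step 3) Conclusion.}
By \eqref{F} and $F(0)=\theta_+/n$, we have $nF(-s_0/2)<\theta_-$ for large $n$. Taking $s=-s_0$, we get $y^j<0$, $j\in I$, at all points of $\K_n$ over $D\cap\{w\le s_0/2\}$. This set is a fixed neighborhood of $(x_*,a_*)$ in $\R\times Q$. Hence $(x_*,a_*)\notin\mathcal R$, a contradiction.
\end{proof}

\subsection{Comparison and Proof of the Selection Theorem}

\begin{proposition}\label{comp}
Every subsolution $\xi$ satisfies $\xi(a)\le\liminf_{\eps\downarrow0}\lo(a+\eps\one)$ for all $a\in Q$.
\end{proposition}
\begin{proof}
The claim is trivial at $\one$. By Definition \ref{sub}(1), $\xi$ is bounded above on $Q\setminus\{\one\}$. In this proof we replace $\xi(\one)$ by a finite upper bound, which does not change $R^\circ_\xi$. Recall that $z'=1/\kappa$, and set $z(\infty):=\infty$.

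Suppose that, for some $a_0\ne\one$ and $\delta>0$, we have $z(\xi(a_0))-z(\lo(a_0+\eps\one))\ge2\delta$ for arbitrarily small $\eps$. For such $\eps$, let $\beta\ge0$ be a $C^1$ function on $(0,2\eps)^N$ that vanishes at $\eps\one$ and tends to infinity at the boundary. With $\gamma:=\delta/N$, maximize
\begin{equation}\label{double}
z(\xi(a))-z(\lo(a'))-\beta(a'-a)+\gamma\,a\cdot\one
\end{equation}
over $a\in Q$ and $a'-a\in(0,2\eps)^N$. A maximizer $(a,a')$ exists by semicontinuity and Lemma \ref{prel}(1). Put
\[
x:=\xi(a),\quad x':=\lo(a'),\quad x'':=\tfrac12(x+x'),\quad d:=a'-a,\quad p:=\nabla\beta(d).
\]
Since $x'$ is finite, $a\ne\one$. Since $z(x)-z(x')\ge\delta$, the numbers $x,x'$ lie in a fixed compact interval, and $x-x'$ is bounded away from zero independently of $\eps$. For small $\eps$, strict monotonicity and compactness therefore give
\begin{equation}\label{slack}
\psi^j(x,a)<\psi^j(x',a'),\qquad\varphi^j(x,\cdot-d)\le\varphi^j(x'',\cdot)\qquad\text{for all }j.
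\end{equation}

Let $I:=\{j:a'^j\le1\}$ and $b':=\underline R(x',a')$. For $j\in I$ we have $a^j<1$, and so $\psi^j(x',a')>\psi^j(x,a)\ge0$. By maximality in $a'$, Proposition \ref{lower} applies with slope $\kappa(x')p$ and yields
\begin{equation}\label{ge1}
\sum_{j\in I}\frac{p_j^+\,G^j(x'',a',b')}{\psi^j(x',a')}\ge1 .
\end{equation}
Some gain is thus positive, so $b'\ne a'$. It follows that $\lo(a'+h)\le x'$ for all small $h\ge0$, which forces $p\ge0$.

We next compare the landing points. Let $b\in Q$ satisfy $b\ge a$, $b\ne a$ and $\xi(b)\ge x$. Evaluating \eqref{double} at $(b,b+d)$ gives
\[
z(\lo(b+d))\ge z(x')+\gamma\,(b-a)\cdot\one>z(x').
\]
Hence $b'\le b+d$. Taking the infimum over $b$, we obtain $b'-d\le R^\circ_\xi(a)$.

By this inequality and \eqref{slack}, translation by $-d$ maps each path from $a'$ that is self-sustaining for $(x'',b')$ to a path from $a$ that is self-sustaining for $(x,R^\circ_\xi(a))$, and it decreases no gain. Thus $G^j:=G^j(x,a,R^\circ_\xi(a))\ge G^j(x'',a',b')$. Now \eqref{slack} and \eqref{ge1} give
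\[
\sum_{j:\,G^j>0}\frac{(p_j+\gamma)\,G^j}{\psi^j(x,a)}>1 .
\]
By maximality in $a$, however, Definition \ref{sub}(2) applies with slope $\kappa(x)(p+\gamma\one)$. It says that this sum is at most $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{(Step 1) The largest subsolution.}
Lemma \ref{prel}(2) gives $\lo(a+\eps\one)\le\up((a+\eps\one)\wedge\one)$. By Proposition \ref{comp} and upper semicontinuity, every subsolution lies below $\up$. By Proposition \ref{upper}, $\xi:=\up$ is therefore the largest subsolution.

Let $\xi(b),\xi(b')\ge x>\ell$. By Proposition \ref{comp}, $\lo_n$ exceeds $\ell$ at $b+\eps\one$ and at $b'+\eps\one$, for small $\eps$ and large $n$. By its definition, it then exceeds $\ell$ at $b\wedge b'+\eps\one$. Lemma \ref{prel}(2) and upper semicontinuity give $\xi(b\wedge b')\ge\ell$, and we let $\ell\uparrow x$. The compact set $\{b\ge a:\xi(b)\ge x\}$ is thus stable under $\wedge$, so it has a least element. This element is nondecreasing in $x$, and it is left-continuous because $\xi$ is upper semicontinuous.

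\bigbreak\noindent
\emph{(Step 2) Convergence.}
Write $R(m):=R_\xi(m,a)$. The parameters $\ell,\ell',\eps$ below are rational, so that a single null set suffices.

If $M_t<\ell'<\ell$, Proposition \ref{comp} gives $\lo_n(R(\ell)+\eps\one)>\ell'$ for small $\eps$ and large $n$. Hence $\A^n_t\le R(\ell)+\eps\one$. If $x<\ell<M_t$, then before time $t$ the process $X$ spends a positive time in every neighborhood of $\ell$. Lemma \ref{prel}(4) then gives $\A^n_t\ge R(\ell)-\eps\one$ for large $n$. Almost surely $M_t>x$ for all $t>0$, and therefore
\[
R(M_t)\le\liminf_n\A^n_t\le\limsup_n\A^n_t\le\A^*_t\qquad\text{for all }t>0 .
\]
The two ends agree unless $M_t$ is one of the countably many discontinuity points $m$ of $R$. Almost surely, $X$ exceeds each such $m$ immediately after hitting it. Thus $M_t=m$ only at $t=H_m$, which is a jump time of $\A^*$. This proves the convergence of the strategies. The costs converge by \eqref{cost} and dominated convergence.

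\bigbreak\noindent
\emph{(Step 3) The limit is a Nash equilibrium.}
Let $V$ be admissible for player $i$, and set $V_s:=a^i$ for $s<0$. The strategy $V^n_t:=n\int_{t-1/n}^tV_s\,ds$ is $n$-Lipschitz and converges to $V_{t-}$. Passing to the limit in $\J^i(\A^n)\le\J^i(V^n,A^{n,-i})$ gives $\J^i(\A^*)\le\J^i(V,A^{*,-i})$.
\end{proof}

\begin{remark}
Definition \ref{sub} involves $\mu$, $\sigma$ and $r$ only through $\psi$ and $\kappa$, which are determined by $\varphi$ and $\nu$. The selected boundary therefore depends on the diffusion and the discount rate only through the measure $\nu$.
\end{remark}

\section{Applications and Examples}\label{S5}

\subsection{Selection in Potential Games}

\begin{theorem}\label{pot}
Let Assumption \ref{H} hold. Suppose that $\partial_{a^i}\Phi=w_i\varphi^i$ for all $i$, for some constants $w_i>0$ and a bounded continuous function $\Phi$ on $\R\times Q$. Then $\A^*$ minimizes
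\[
\mathcal P(\A):=\E\int_0^\infty e^{-rt}\Phi(X_t,\A_t)\,dt
\]
over all admissible profiles. Moreover, $R_\xi(m,a)$ is the least minimizer of $\hat\Phi(m,\cdot)$ on $[a,\one]$. In particular,
\[
\xi(a)=\sup\{m:\ a\text{ minimizes }\hat\Phi(m,\cdot)\text{ on }[a,\one]\}.
\]
\end{theorem}
\begin{proof}
Fix $n$, and take $n$-Lipschitz profiles $\mathbf B^k$ that are $2^{-k}$-optimal for $\mathcal P$ among such profiles. Since $\Phi$ is submodular in $a$, the profile $\mathbf B^k\vee\dots\vee\mathbf B^l$ is $2^{1-k}$-optimal. Hence $\A^n:=\limsup_k\mathbf B^k$ is optimal, and therefore an $n$-equilibrium. By Theorem \ref{main} and the approximation in Step 3 of its proof, $\A^*$ minimizes $\mathcal P$.

Let $b'$ and $b$ minimize $\hat\Phi$ on $[a,\one]$ at levels $m'<m$, respectively. If $b'\not\le b$, the strict monotonicity of $\psi$ gives $\hat\Phi(m,b')<\hat\Phi(m,b\wedge b')$. Submodularity then gives $\hat\Phi(m,b\vee b')<\hat\Phi(m,b)$, which is impossible. So $b'\le b$. In particular, the greatest minimizer $\alpha(m)$ is nondecreasing and right-continuous in $m$.

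Comparing $\A^*$ with $\alpha(M)$ by means of \eqref{A1}, we see that $R_\xi(m,a)$ is a minimizer for almost every $m>x$. Here $x$ is arbitrary. By left-continuity, $R_\xi(m,a)$ is a minimizer for every $m$. It is the least one, being a limit of minimizers at lower levels.
\end{proof}

\subsection{A Selection that Static Best Replies Do Not Determine}\label{ex}
Let $N=2$, $\mu=0$, $\sigma=1$ and $r=1/2$. Then $\kappa=1$ and $\varphi^i=\psi^i+\partial_x\psi^i$. Put $q(x):=\frac12+\arctan x$. Let $\chi$ be a smooth function supported in $(-\frac12,\frac12)$, with $\chi(x)=x$ near $0$. For $\eps\ge0$ define
\[
\psi^1(x,a):=(1+\eps\chi(x))\,(1-a^2-q(x)),\qquad\psi^2(x,a):=1-a^1-q(x),
\]
and take $h^i:=a^i\varphi^i$ and $f^i:=0$. Since $(q+q')'(x)=(1-x)^2/(1+x^2)^2$, Assumption \ref{H} holds for small $\eps$.

The parameter $\eps$ multiplies player 1's static marginal cost by a positive number. The best replies of every static game are therefore independent of $\eps$, and so are the equilibria of Proposition \ref{many}. For example, starting from $a=0$, a joint jump to $\one$ at time $H_\ell$ is an equilibrium for every $\ell$ with $0\le q(\ell)\le1$.

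\begin{proposition}
Write $s_i:=1-a^i$. For $\eps=0$, the selected boundary $\xi_0$ is given by
\[
q(\xi_0(a))=\frac{s_1s_2}{s_1+s_2},\qquad a\ne\one .
\]
For all small $\eps>0$, the selected boundary differs from $\xi_0$.
\end{proposition}
For $s_1,s_2>0$, the level $\xi_0(a)$ is the one at which $\one$ starts to risk-dominate $a$ in the static game with actions $\{a^i,1\}$, whatever the value of $\eps$.

\begin{proof}
For $\eps=0$, Theorem \ref{pot} applies with $\hat\Phi=(1-q)(a^1+a^2)-a^1a^2$. This function is affine in each $a^i$, and comparing the corners of $[a,\one]$ gives the formula.

For $\eps>0$ we show that $\xi_0$ is not a subsolution. Take $s_1=1$ and $s_2$ slightly below $1$, so that $x:=\xi_0(a)$ is close to $0$. All functions of the state are evaluated at $x$, and $j$ denotes the opponent of $i$. We have $R^\circ_{\xi_0}(a)=\one$ and
\[
p_i:=-\partial_i\xi_0(a)=\frac{s_j-q}{(s_1+s_2)\,q'}>0 .
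\]
Put $\omega_1:=1+\eps x$, $\omega_2:=1$, $\gamma_1:=\eps/\omega_1$ and $\gamma_2:=0$. Along $\Gamma(t):=(a+t\one)\wedge\one$, the full sprint of player $i$ gains
\[
\omega_i\big(q's_i-(1+\gamma_i)D_i\big),\qquad D_i:=\int_0^{s_i}\big((s_j-u)^+-q\big)\,du .
\]
A direct computation gives
\[
D_2=-D_1=\frac{s_2(1-s_2)(2+s_2)}{2(1+s_2)}>0 .
\]
Both gains are positive when $s_2$ is close to $1$.

Since $-\varphi^i$ is nondecreasing along $\Gamma$, every final stretch of a sprint has an average gain at least that of the whole sprint. Hence $\Gamma\wedge(1-\delta)\one$ is self-sustaining for $(x,\one)$ when $\delta$ is small. Letting $\delta\to0$, we see that the gains above are lower bounds for $G^i(x,a,\one)$. As $\psi^i=\omega_i(s_j-q)$, we conclude that
\[
\sum_{i=1}^2\frac{p_i\,G^i(x,a,\one)}{\psi^i(x,a)}\ge1+\frac{\gamma_1D_2}{(s_1+s_2)\,q'}>1=\kappa .\qedhere
\]
\end{proof}

\appendix
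\section{The Running Maximum}

The following facts are classical (compare \cite{BF,BS}). We use the notation \eqref{avg}.

\begin{lemma}
For bounded continuous $k:\R\to\R$ and $x\le\ell$,
\begin{equation}\label{A0}
\E_x\int_0^{H_\ell}e^{-rt}k(X_t)\,dt=\int_x^\ell\hat k(m)\pi(x,m)\,dm .
\end{equation}
For bounded Borel $k:\R^2\to\R$,
\begin{equation}\label{A1}
\E_x\int_0^\infty e^{-rt}k(X_t,M_t)\,dt=\int_x^\infty\hat k(m,m)\pi(x,m)\,dm=\E_x\int_0^\infty e^{-rt}\hat k(M_t,M_t)\,dt .
\end{equation}
If moreover $k$ is nonincreasing in its first variable, then, for every stopping time $\tau$,
\begin{align}
\E\int_\tau^\infty e^{-rt}k(X_t,M_t)\,dt&\ge\E\int_\tau^\infty e^{-rt}\hat k(M_t,M_t)\,dt,\label{A2}\\
\E\int_0^\tau e^{-rt}k(X_t,M_t)\,dt&\le\E\int_0^\tau e^{-rt}\hat k(M_t,M_t)\,dt.\label{A3}
\end{align}
In the last two inequalities $k$ may depend on an $\mathcal F_0$-measurable parameter.
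\end{lemma}
\begin{proof}
Let $u(x)$ be the right-hand side of \eqref{A0}. Then $(u'U-uU')/S'=-\int_{-\infty}^xk\,d\nu$. Differentiating gives $\frac12\sigma^2u''+\mu u'-ru=-k$. Since $u$ is bounded on $(-\infty,\ell]$ and $u(\ell)=0$, It\^o's formula yields \eqref{A0}. As $\{t<H_\ell\}=\{M_t<\ell\}$, a monotone class argument gives the first equality in \eqref{A1}. The second is the first one applied to the function $m\mapsto\hat k(m,m)$.

Let $M'_t:=\max_{\tau\le s\le t}X_s$, so that $M_t=M_\tau\vee M'_t$. By the strong Markov property and \eqref{A1}, the left-hand side of \eqref{A2} equals $\E\int_\tau^\infty e^{-rt}\hat k(M'_t,M_t)\,dt$. Since $M'_t\le M_t$ and $\hat k$ is nonincreasing in its first variable, \eqref{A2} follows. Subtracting it from \eqref{A1} gives \eqref{A3}.
\end{proof}

\end{document}
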